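\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\fg}{\mathbf{g}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ccal}{\mathcal{C}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Span}{span}

\title[Limits of identifiability in MCPCA]{The limits of identifiability in multi-context principal component analysis}
\author{Claude}
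\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multi-context principal component analysis (MCPCA) writes the covariance matrices of $p$ variables in $k$ contexts as non-negative combinations of $r$ shared rank-one matrices. It was introduced to find factors that occur in subsets of contexts, and was shown to be generically identifiable for $r\le p$. We give two sharp limits on how far identifiability extends. First, for $p\ge4$ and even $k\ge4$, the largest rank of an identifiable decomposition is exactly $kp/2-1$. Without non-negativity it cannot exceed $\binom{p+1}{2}$, however many contexts there are. Second, take any assignment of factors to subsets of contexts in which no context has two factors to itself. If every context has at most $p-3$ factors, then generic parameters are identifiable, whatever the total rank and without knowledge of the subsets. For every $p\ge5$, this statement is false with $p-2$ in place of $p-3$.
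\end{abstract}

\maketitle

\section{Introduction}

A factor model can be interpreted only when the data determine its factors. One covariance matrix does not determine them, which is why principal component analysis asks for orthogonality. Several covariance matrices with factors in common can determine them with no such constraint.

Wang, Bhate, Pereira, Kileel, Figlerowicz and Seigal~\cite{mcpca} use this fact to study $p$ variables observed in $k$ contexts, such as genes in different tumor types. Their model, multi-context principal component analysis (MCPCA), is
\begin{equation}\label{eq:model}
\Sigma_i=\sum_{j=1}^r b_{ij}\,\fa_j\fa_j\T,\qquad b_{ij}\ge0,\qquad i=1,\dots,k.
\end{equation}
The vectors $\fa_j\in\RR^p$ are the multi-context principal components (MCPCs) and the $b_{ij}$ are the context loadings. An MCPC is expected to occur in only some contexts, and the method is not told which. They prove generic identifiability for $r\le p$ and note that larger ranks are possible in principle.

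Uniqueness theorems for tensor decomposition do reach larger ranks, up to $\binom p2$ when there are enough contexts~\cite{ddl}. They do not use the signs of the loadings, and no such theorem can go past $\binom{p+1}2$. Beyond that rank the matrices $\fa_j\fa_j\T$ are linearly dependent, so one of them can be eliminated.

We show that the two special features of MCPCA, non-negative loadings and factors confined to subsets of contexts, remove this ceiling. For $p\ge4$ and even $k\ge4$, we construct an identifiable decomposition of rank $kp/2-1$ and show that none has larger rank. We also show that identifiability at high rank is not confined to special constructions. It holds generically for every choice of subsets that puts at most $p-3$ MCPCs in each context, provided no context has two MCPCs to itself. An example shows that $p-3$ is best possible for all $p\ge5$.

\section{Results}

We call~\eqref{eq:model} \emph{identifiable} if it is the only such expression for $\Sigma_1,\dots,\Sigma_k$ with at most $r$ terms, up to order and scale. A competing expression must have non-negative loadings. It need not have the same zero loadings, or any zero loadings.

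\subsection{A condition on each context replaces the bound on the rank}

The \emph{pattern} of a decomposition records which loadings are non-zero. An MCPC is \emph{private} if it occurs in just one context. Two private MCPCs of the same context can be rotated into each other, so identifiability allows at most one per context.

This is the only obstruction when contexts use few enough MCPCs. For any pattern with at most $p-3$ MCPCs in each context, at most one of them private, generic parameters are identifiable (Theorem~\ref{thm:pattern}). There is no condition on $r$, on $k$, or on how the subsets overlap. Such patterns exist up to rank $\lfloor k(p-2)/2\rfloor$, for all $k\ge2$ and $p\ge4$.

\subsection{One more component per context is too many}

For $p\ge5$, take seven pairs of contexts and give each pair its own $p-2$ MCPCs. Each pair is generically identifiable when analyzed alone. The fourteen contexts together are non-identifiable on a non-empty open set of parameters (Theorem~\ref{thm:seven}). There is a second decomposition of the same rank, in which $21$ MCPCs are shared between different pairs.

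\subsection{The largest identifiable rank}

For $p\ge4$ and even $k\ge4$, the largest rank of an identifiable decomposition is $kp/2-1$ (Theorem~\ref{thm:max}). For odd $k\ge5$ it is within $p/2$ of this value. The upper bound is short, and the work lies in attaining it. In our construction the contexts come in pairs that share $p-2$ MCPCs, and $k-1$ further MCPCs link all contexts in a path.

For scale, the Perturb-seq analysis of~\cite{mcpca} has $p=100$ and $k=1872$. In this format the guarantee of~\cite{mcpca} covers ranks up to $100$, and uniqueness without non-negativity is impossible above $5050$. There are generically identifiable patterns of rank $91728$, and the largest identifiable rank is $93599$.

\section{Discussion}

The number of factors that MCPCA can identify grows linearly with the number of contexts, even for a fixed set of variables. Non-negativity is essential to this. It also gives consistency: at an identifiable point, best rank $r$ non-negative fits to the sample covariance matrices converge to the true decomposition (Proposition~\ref{prop:stable}).

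Our results concern uniqueness. They give neither a convergence rate nor an efficient algorithm. The algorithm of~\cite{mcpca} computes the MCPCs by unconstrained tensor decomposition~\cite{mspm} and imposes non-negativity afterwards. Above rank $\binom{p+1}2$ the true decomposition is not a shortest unconstrained one, so a different approach is needed. Our identifiable examples have singular covariance matrices, as do all MCPCA models of rank less than $p$. We do not determine the exact largest rank for positive definite covariance matrices, or for odd $k$.

\section{Methods}

Non-negativity forces each MCPC of a competing decomposition into the column span of every context that uses it. If competitors exist on a set of positive measure, they can be chosen to depend differentiably on the parameters, and we compare derivatives.

A competitor gains a free loading by using an extra MCPC in a context. It pays for this, because that MCPC must lie in a subspace of codimension at least three. The difficulty is that the constraints from different contexts can be highly dependent. We find independent constraints by scanning the contexts once forwards and once backwards. We then show that each MCPC is held in place by its first and last contexts, so only loadings seen in these two scans count as gains. The total gain is therefore at most $2/3$ of the total cost.

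For the largest rank, a tangent space computation recovers the MCPCs on the path. To recover the others we separate the scales of the loadings, which turns each covariance matrix into a flag of subspaces.

\begin{thebibliography}{99}
\bibitem{aeb} M. Aharon, M. Elad, and A. M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. \emph{Linear Algebra Appl.} 416, 2006.
\bibitem{balkan} O. Balkan, K. Kreutz-Delgado, and S. Makeig. Covariance-domain dictionary learning for overcomplete EEG source identification. arXiv:1512.00156.
\bibitem{co} L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.} 33, 2012.
\bibitem{cg} J. E. Cohen and N. Gillis. Identifiability of complete dictionary learning. \emph{SIAM J. Math. Data Sci.} 1(3):518--536, 2019.
\bibitem{ddl} I. Domanov and L. De Lathauwer. Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL. \emph{SIAM J. Matrix Anal. Appl.} 36, 2015. arXiv:1405.6238.
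\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{fu} X. Fu, K. Huang, N. D. Sidiropoulos, and W.-K. Ma. Nonnegative matrix factorization for signal and data analytics: identifiability, algorithms, and applications. arXiv:1803.01257.
\bibitem{flags} F. Glaudo, N. Kravitz, and C. Lowen. Simultaneous generating sets for flags. arXiv:2502.09530.
\bibitem{hs} C. J. Hillar and F. T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{kruskal} J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.
\bibitem{lc} L.-H. Lim and P. Comon. Nonnegative approximations of nonnegative tensors. \emph{J. Chemometrics} 23, 2009.
\bibitem{schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
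\bibitem{wy} H. Wang and M. Yuan. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606.
\bibitem{mcpca} K. Wang, S. Bhate, J. M. Pereira, J. Kileel, M. Figlerowicz, and A. Seigal. Multi-context principal component analysis. arXiv:2601.15239.
\bibitem{mspm} K. Wang, J. M. Pereira, J. Kileel, and A. Seigal. Multi-subspace power method for decomposing partially symmetric tensors. arXiv:2510.18627.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{SI-\arabic{section}}

\section{Details of the model}

\subsection{Decompositions and patterns}

For $\fu,\fv\in\RR^p$ we write $\fu\fv=\frac12(\fu\fv\T+\fv\fu\T)$ and $\fu^2=\fu\fu\T$. For a subspace $V\subseteq\RR^p$, the space $\Sym^2V$ consists of the symmetric matrices with column span in $V$. The covariance tensor $T$ has slices $\Sigma_1,\dots,\Sigma_k$.

\begin{definition}
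A \emph{decomposition} of $T$ of rank $r$ is an unordered list of $r$ non-zero summands $\fa_j^2\otimes\fb_j$, with $\fa_j\in\RR^p$ and $\fb_j\in\RR^k_{\ge0}$, that add up to $T$. It is \emph{identifiable} if $T$ has no other decomposition of rank at most $r$.
\end{definition}

This agrees with the definition in~\cite[Section SI-2.1]{mcpca}, since a shorter decomposition can be padded with zero loadings. We collect the vectors into matrices $A$ and $B$, and we do not normalize the columns of $A$.

\begin{definition}
The \emph{pattern} of a decomposition is the list of supports $S_j=\{i:b_{ij}>0\}$. We set $N_i=\{j:i\in S_j\}$ and $d_i=|N_i|$. An index $j$ is \emph{private} if $|S_j|=1$. The pattern is \emph{admissible} if each $N_i$ contains at most one private index.
\end{definition}

Identifiable decompositions have admissible patterns. Indeed, two private summands of one context can be merged if their MCPCs are parallel, and otherwise can be changed using $\fu^2+\fv^2=\frac12(\fu+\fv)^2+\frac12(\fu-\fv)^2$.

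The parameters of a pattern are the entries of $A$ and the positive entries of $B$. A property holds for \emph{generic} parameters if it fails on a set of measure zero.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item In any decomposition, the column span of $\Sigma_i$ is $\Span\{\fa_j:j\in N_i\}$.
\item Two positive semidefinite matrices whose sum has rank $d$ have a decomposition of rank $d$. If both have rank $d$, all its loadings are positive.
\item A decomposition with linearly independent $\fa_j$ and pairwise non-parallel $\fb_j$ is identifiable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), $\fu\T\Sigma_i\fu=0$ if and only if $\fu\perp\fa_j$ for all $j\in N_i$. For (2), change coordinates so that the sum is $I_d\oplus0$, and diagonalize one of the matrices orthogonally. Part (3) is a case of Kruskal's theorem~\cite{kruskal}, see~\cite[Section SI-2.1]{mcpca}.
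\end{proof}

Identifiability implies stability, by the compactness argument of~\cite{lc}.

\begin{proposition}\label{prop:stable}
Let $T$ have an identifiable decomposition of rank $r$, and let $T_n\to T$ be any sequence of tensors. Among decompositions of rank at most $r$, there is one whose sum is closest to $T_n$ in Frobenius norm. For any such choices, the summands converge to those of $T$, after reordering.
\end{proposition}

\begin{proof}
The possible summands, together with zero, form a closed set. Any two have non-negative inner product, so each has norm at most that of the sum. Hence closest decompositions exist, and their summands are bounded. Their sums are within $2\|T_n-T\|$ of $T$. Every limit point is therefore a decomposition of $T$ of rank at most $r$.
\end{proof}

\subsection{Variations and rivals}

A \emph{variation} of $(A,B)$ is a pair $(\dot A,\dot B)$ of the same format with $\dot B$ supported on the pattern. It induces the variation $\dot T$ with slices
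\[
\dot\Sigma_i=\sum_{j\in N_i}\bigl(2b_{ij}\,\fa_j\dot\fa_j+\dot b_{ij}\,\fa_j^2\bigr).
\]
The \emph{rescalings} $\dot\fa_j=\lambda_j\fa_j$, $\dot\fb_j=-2\lambda_j\fb_j$ form an $r$-dimensional space of variations with $\dot T=0$.

\begin{lemma}\label{lem:rival}
Let $(A,B)$ range over an open semialgebraic subset of a linear space of rank $r$ parameters, and fix $J\subseteq[r]$. Suppose that, on a set of positive measure, $T$ has a decomposition of rank at most $r$ that does not include the list of summands indexed by $J$. Then, on some non-empty open set, such a decomposition $(A',B')$ can be chosen as a $C^1$ function of $(A,B)$, with constant rank, constant pattern, and unit vectors $\fa'_l$.
\end{lemma}

\begin{proof}
There are finitely many patterns of rank at most $r$, so one of them occurs on a set of positive measure. This set is semialgebraic and so has non-empty interior. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is $C^1$ on a dense open subset~\cite[Chapters 6 and 7]{vdd}.
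\end{proof}

We call $(A',B')$ a \emph{rival} and mark its data with primes. Its derivative sends each variation $(\dot A,\dot B)$ within the given linear space to a variation $(\dot A',\dot B')$ with the same $\dot T$.

\section{Identifiability for arbitrary subsets of contexts}

\begin{theorem}\label{thm:pattern}
Let $p\ge4$. For every admissible pattern with $d_i\le p-3$ for all $i$, the decomposition with generic parameters is identifiable.
\end{theorem}

For example, let $k\ge2$ and give each context one private MCPC. Add MCPCs with supports $\{2t-1,2t\}$, taken modulo $k$, for $1\le t\le\lfloor k(p-4)/2\rfloor$. The theorem applies, and the rank is $\lfloor k(p-2)/2\rfloor$.

Throughout this section any $p$ or fewer columns of $A$ are linearly independent. We define
\begin{align*}
V_i&=\Span\{\fa_j:j\in N_i\}, & U_i^-&=\Span\{\fa_j:j\in N_i,\ \min S_j<i\},\\
U_i&=U_i^-\cap U_i^+, & U_i^+&=\Span\{\fa_j:j\in N_i,\ \max S_j>i\}.
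\end{align*}
Let $M_i$ be the set of $j$ whose first or last context is $i$. Then $U_i=\Span\{\fa_j:j\in N_i\setminus M_i\}$.

\subsection{The first and last contexts fix an MCPC}

We begin with a combinatorial lemma. Its proof uses the orientation and coloring from the standard proof of Petersen's 2-factor theorem.

\begin{lemma}\label{lem:order}
Take an admissible pattern with all $d_i\le d$. Each set $N_i$ can be ordered so that:
\begin{enumerate}
\item the set $M_i$ is an initial segment, starting with the private index if there is one;
\item for non-private $j$, the predecessors of $j$ in $N_{\min S_j}$ and in $N_{\max S_j}$ form disjoint sets, of total size at most $d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a multigraph on $[k]$ with an edge $\{\min S_j,\max S_j\}$ for each non-private $j$. Vertex $i$ has degree at most $d-\delta_i$, where $\delta_i\in\{0,1\}$ counts its private indices. Using Euler tours, orient the edges so that in-degree and out-degree differ by at most one at each vertex. By K\H{o}nig's theorem, a bipartite multigraph of maximum degree at most $q$ has a proper edge coloring with $q$ colors~\cite{schrijver}. So we can color the edges with $1,\dots,q=\lceil d/2\rceil$ such that edges with a common tail have distinct colors, as do edges with a common head.

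In $N_i$, list first the private index, then the outgoing edges by increasing color, then the incoming edges by decreasing color, then the rest. This gives (1).

Let $j$ be an edge from $i$ to $h$ of color $c$. It has at most $c$ predecessors in $N_i$. In $N_h$ it has at most
\[
\delta_h+\lceil(d-\delta_h)/2\rceil+q-c\le\lceil(d+1)/2\rceil+\lceil d/2\rceil-c=d+1-c.
\]
A common predecessor would be an edge from $i$ to $h$ with color both smaller and larger than $c$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Take an admissible pattern with all $d_i\le p-2$, and generic parameters. If a variation has $\dot\Sigma_i\in\Sym^2U_i$ for all $i$, then $\dot\fa_j\in\RR\fa_j$ for all $j$. In particular, only the rescalings have $\dot T=0$.
\end{lemma}

\begin{proof}
For $\fu\perp V_i$ we have $0=\dot\Sigma_i\fu=\sum_{j\in N_i}b_{ij}\langle\dot\fa_j,\fu\rangle\fa_j$. Hence $\dot\fa_j\in V_i$ for $j\in N_i$, and we write $\dot\fa_j=\sum_{l\in N_i}x^i_{lj}\fa_l$. The products $\fa_l\fa_j$ form a basis of $\Sym^2V_i$, and those with an index in $M_i$ do not occur in $\dot\Sigma_i$. So the $x^i_{lj}$ solve the linear system
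\begin{align}
\sum_{l\in N_i}x^i_{lj}\fa_l&=\sum_{l\in N_h}x^h_{lj}\fa_l &&\text{for all $j$ and all } i,h\in S_j,\label{eq:agree}\\
b_{ij}x^i_{lj}+b_{il}x^i_{jl}&=0 &&\text{for all $i$, all } j\in M_i \text{ and all } l\in N_i\setminus\{j\}.\label{eq:skew}
\end{align}
There is always an $r$-dimensional space of solutions, given by $\dot\fa_j\in\RR\fa_j$. The coefficients are polynomials in $(A,B)$, so it suffices to find one parameter value with no further solutions.

Order the sets $N_i$ by Lemma~\ref{lem:order} with $d=p-2$. Set $b_{ij}=\epsilon^n$ when $j$ is in position $n$ of $N_i$. Divide each equation~\eqref{eq:skew} by its larger coefficient and let $\epsilon\to0$. The limiting equations say that $x^i_{lj}=0$ whenever $j\in M_i$ and $l$ comes after $j$. So, in both its first and last context, $\dot\fa_j$ is a combination of $\fa_j$ and its predecessors. A private index has no predecessors. For any other index, the two sets of predecessors are disjoint, and together with $j$ they index at most $p$ columns of $A$. These columns are independent, so~\eqref{eq:agree} gives $\dot\fa_j\in\RR\fa_j$. The limiting system thus has an $r$-dimensional solution space. By semicontinuity of rank, so does the system for small $\epsilon>0$.

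For the last claim, subtract a rescaling to make $\dot A=0$. Then $\dot B=0$, since the matrices $\fa_j^2$ with $j\in N_i$ are independent.
\end{proof}

\subsection{Rank-one matrices in a subspace}

The proof of identifiability in~\cite{mcpca} applies the trisecant lemma to the span of the matrices $\fa_j\otimes\fb_j$. We need a version with prescribed zeros.

\begin{lemma}\label{lem:trisecant}
Under the hypotheses of Theorem~\ref{thm:pattern}, for generic parameters, every rank-one matrix in $\Span\{\fa_j\otimes\fb_j\}$ is a multiple of some $\fa_j\otimes\fb_j$.
\end{lemma}

\begin{proof}
Fix a generic $B$ and a set $J$ of at least two columns. We show that, for generic $A$, there is no invertible diagonal $D$ such that $A_JDB_J\T$ has rank one. Let $s$ be the rank of $B_J$. By admissibility no two columns of $B$ are parallel, so $s\ge2$.

The generic rank of a matrix with prescribed zeros is the least number of rows and columns that cover its non-zero entries (K\H{o}nig's matching theorem~\cite{schrijver}). Cover $B_J$ by $s_1$ rows and $s-s_1$ columns. The remaining $n$ columns are supported in the $s_1$ rows, and at most $s_1$ of them are private. Counting entries gives $2n-s_1\le s_1(p-3)$. Since $p\ge4$ and $s\ge2$,
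\[
|J|\le s-s_1+s_1\frac{p-2}2\le s\,\frac{p-2}2\le(s-1)(p-2).
\]
If $A_JDB_J\T$ has rank one, then $A_J$ vanishes on $DH$ for some hyperplane $H$ in the row span of $B_J$. The subspaces $DH$ form a family of dimension at most $|J|+s-1\le(s-1)(p-1)$. Each imposes $(s-1)p$ independent linear conditions on $A_J$. So a generic $A_J$ vanishes on none of them.
\end{proof}

\subsection{The constraints on a rival}

Let $(A',B')$ be any decomposition of $T$, of rank $r'$. By Lemma~\ref{lem:basic}(1), the vectors $\fa'_l$ with $l\in N_i'$ span $V_i$. Let $R_i\subseteq\RR^{r'}$ be their space of linear relations, that is, the vectors in $\ker A'$ supported on $N_i'$. For $U\subseteq V_i$, let $R_i(U)\subseteq R_i$ be the relations that involve only vectors $\fa_l'\in U$. Define
\[
\tau_i=\dim R_i-\dim R_i(U_i),\qquad \Ccal=\sum_{i=1}^kV_i^\perp\otimes R_i\ \subseteq\ \RR^{p\times r'}.
\]
We will see that $\sum_i\tau_i$ bounds what a rival gains from extra loadings, while $\Ccal$ constrains the motion of its MCPCs.

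\begin{lemma}\label{lem:cost}
If all $d_i\le p-3$ and $A$ is generic, then $\sum_i\tau_i\le\frac23\dim\Ccal$ for every decomposition $(A',B')$ of $T$.
\end{lemma}

\begin{proof}
Let $Z$ be an intersection of some of $V_1,\dots,V_{i-1}$, where the empty intersection is $\RR^p$. We claim that
\begin{equation}\label{eq:dichotomy}
Z\cap V_i\subseteq U_i^-\qquad\text{or}\qquad Z+V_i=\RR^p.
\end{equation}
Both $Z$ and $U_i^-$ depend only on MCPCs that occur before context $i$. The space $V_i$ is spanned by $U_i^-$ and by generic vectors that have not yet occurred. Modulo $Z+U_i^-$, these new vectors are independent or they span the quotient. The two cases give~\eqref{eq:dichotomy}.

Let $\tau_i^\pm=\dim R_i-\dim R_i(U_i^\pm)$, and let $Q_i$ be a complement of $R_i(U_i^-)$ in $R_i$. We show that the sum of the spaces $V_i^\perp\otimes Q_i$ is direct. Suppose $\omega_1+\dots+\omega_i=0$, with $\omega_h\in V_h^\perp\otimes Q_h$. Take $l\in N_i'$ with $\fa_l'\notin U_i^-$, and let $Z$ be the intersection of the $V_h$ with $h<i$ and $h\in S_l'$. Then $\fa'_l\in Z\cap V_i$, so $Z+V_i=\RR^p$ by~\eqref{eq:dichotomy}. Column $l$ of $\omega_i$ lies in $V_i^\perp$, and column $l$ of $\omega_1+\dots+\omega_{i-1}$ lies in $Z^\perp$. Hence both columns are zero. It follows that the rows of $\omega_i$ lie in $Q_i\cap R_i(U_i^-)=0$, and the sum is direct.

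Since $\dim V_i^\perp\ge3$, we obtain $\dim\Ccal\ge3\sum_i\tau_i^-$. Reversing the order of the contexts gives $\dim\Ccal\ge3\sum_i\tau_i^+$. Finally $\tau_i\le\tau_i^-+\tau_i^+$, because $R_i(U_i)=R_i(U_i^-)\cap R_i(U_i^+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Suppose the theorem fails. Lemma~\ref{lem:rival} with $J=[r]$ gives a rival of rank $r'\le r$ on an open set. We work at a generic point of this set. Let $E$ be the space of variations $(\dot A,\dot B)$, which has dimension $rp+\sum_id_i$.

We first bound the motion of $A'$. Let $\Pi_i$ be the orthogonal projector onto $V_i^\perp$. For $l\in N_i'$, the equation $\Pi_i\fa_l'=0$ holds on the open set, so $\dot\Pi_i\fa_l'+\Pi_i\dot\fa_l'=0$. Hence $\Pi_i\dot A'\rho=0$ for every $\rho\in R_i$, which says that $\dot A'\perp\Ccal$. Both $\dot A'$ and $\Ccal$ lie in the space of matrices whose $l$th column is orthogonal to $\fa_l'$ for all $l$. So the condition $\dot A'=0$ has codimension at most $r'(p-1)-\dim\Ccal$ in $E$.

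Let $n_i$ be the number of $l\in N_i'$ with $\fa_l'\notin U_i$. Let $Y_i\subseteq U_i$ be the span of the other $\fa_l'$ with $l\in N_i'$. Then $\dim R_i=|N_i'|-d_i$ and $\dim R_i(U_i)=|N_i'|-n_i-\dim Y_i$, so
\begin{equation}\label{eq:tau}
\tau_i=n_i+\dim Y_i-d_i.
\end{equation}
Let $E_0\subseteq E$ be the subspace on which $\dot A'=0$, and $\dot b'_{il}=0$ whenever $\fa_l'\notin U_i$. Then
\begin{equation}\label{eq:lower}
\dim E_0\ge rp+\sum_id_i-r'(p-1)+\dim\Ccal-\sum_in_i.
\end{equation}

Next we bound $\dim E_0$ from above. For a variation in $E_0$, computing $\dot T$ from the rival gives $\dot\Sigma_i\in\Sym^2Y_i$. By Lemma~\ref{lem:rigid}, the variation is a rescaling plus a variation $(0,\dot B)$. The column span of $\dot\Sigma_i=\sum_j\dot b_{ij}\fa_j^2$ contains every $\fa_j$ with $\dot b_{ij}\ne0$, because these vectors are independent. So $\dot b_{ij}=0$ unless $\fa_j\in Y_i$, which holds for at most $\dim Y_i$ indices $j\in N_i$. Therefore $\dim E_0\le r+\sum_i\dim Y_i$. Together with~\eqref{eq:tau}, \eqref{eq:lower} and Lemma~\ref{lem:cost}, this gives
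\[
(r-r')(p-1)+\dim\Ccal\ \le\ \sum_i\tau_i\ \le\ \tfrac23\dim\Ccal.
\]
Hence $r'=r$ and $\Ccal=0$. In particular every $R_i$ is zero, so $|N_i'|=d_i$.

Let $\Tcal$ and $\Tcal'$ be the spaces of tensors $\dot T$ induced by all variations of $(A,B)$ and of $(A',B')$, respectively. Differentiating the rival gives $\Tcal\subseteq\Tcal'$. By Lemma~\ref{lem:rigid}, $\dim\Tcal=r(p-1)+\sum_id_i$, and this number is now an upper bound for $\dim\Tcal'$. So $\Tcal=\Tcal'$.

Let $\fe_p$ be the last standard basis vector of $\RR^p$, and fix $l$. The tensor $\fe_p\fa_l'\otimes\fb_l'$ lies in $\Tcal'$, so it is induced by a variation of $(A,B)$. Its slices vanish when their last row and column are deleted. Since $d_i\le(p-1)-2$, Lemma~\ref{lem:rigid} applies to the model formed from the first $p-1$ rows of $A$. After subtracting a rescaling, we therefore have $\dot B=0$ and $2\dot\fa_j=\alpha_j\fe_p$ for some scalars $\alpha_j$. The map $\fv\mapsto\fe_p\fv$ is injective, so
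\[
\fa_l'\otimes\fb_l'=\sum_j\alpha_j\,\fa_j\otimes\fb_j.
\]
By Lemma~\ref{lem:trisecant}, each summand of the rival is a multiple of a true summand. The true summands are linearly independent and $r'=r$, so the two decompositions are equal. This is a contradiction.
\end{proof}

\section{An example with fourteen contexts}

\begin{theorem}\label{thm:seven}
Let $p\ge5$. Split $14$ contexts into seven pairs, and take the pattern in which each pair is the support of $p-2$ MCPCs. This pattern is admissible, and its decompositions are non-identifiable on a non-empty open set of parameters.
\end{theorem}

\begin{proof}
There are no private MCPCs, so the pattern is admissible. Index the pairs by $\alpha\in\mathbb Z/7$. Let $\mathcal M$ be the manifold of covariance tensors in which the two slices of each pair $\alpha$ have the same column span $W_\alpha$, of dimension $p-2$. The parameters with independent MCPCs in each pair map continuously onto $\mathcal M$, by Lemma~\ref{lem:basic}(2). So it suffices to find a non-empty open subset of $\mathcal M$ whose tensors have a decomposition of rank $7(p-2)$ with another pattern.

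Consider the following family. Choose subspaces $W_\alpha$ of dimension $p-2$ with $W_\alpha+W_\beta=\RR^p$ for $\alpha\ne\beta$. For each $\alpha$, choose $p-5$ MCPCs $\ff_{\alpha s}\in W_\alpha$, supported on pair $\alpha$. For each of the $21$ sets $\{\alpha,\beta\}$, choose one MCPC $\fg_{\alpha\beta}\in W_\alpha\cap W_\beta$, supported on the four contexts of these two pairs. The rank is $7(p-5)+21=7(p-2)$. These choices, with their positive loadings, form a fiber bundle over the space of tuples $(W_\alpha)$. We find a point where the map to $\mathcal M$ is a submersion. It is enough that variations with the $W_\alpha$ fixed span $\bigoplus_\alpha\Sym^2W_\alpha\otimes\RR^2$.

Write $\RR^p=F\oplus\RR^5$, and let $\ff_1,\dots,\ff_{p-5}$ be a basis of $F$. Take seven generic three-dimensional subspaces $L_\alpha\subset\RR^5$. Set $W_\alpha=F\oplus L_\alpha$ and $\ff_{\alpha s}=\ff_s$, and let $\fg_{\alpha\beta}$ span $L_\alpha\cap L_\beta$. For fixed $\alpha$, the six vectors $\fg_{\alpha\beta}$ span generic lines in $L_\alpha$. So any three are a basis of $L_\alpha$, and their six squares are a basis of $\Sym^2L_\alpha$.

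Let $\fv=(1,1)$ and $\fw=(1,2)$. When $\beta-\alpha\in\{1,2,3\}$, give $\fg_{\alpha\beta}$ the loadings $\fw$ in pair $\alpha$ and $\fv$ in pair $\beta$. This covers each set $\{\alpha,\beta\}$ once. Give $\ff_{\alpha s}$ the loadings $\fv_s$, where the $\fv_s$ are pairwise non-parallel and close to $\fv$. We use the splitting
\[
\Sym^2W_\alpha=\Sym^2L_\alpha\ \oplus\ \Sym^2F\ \oplus\ \bigoplus_s\ff_sL_\alpha.
\]
Varying the loadings of the $\fg_{\alpha\beta}$ gives $\Sym^2L_\alpha\otimes\RR^2$ in pair $\alpha$. Varying the $\ff_{\alpha s}$ within $F$, and varying their loadings, gives all $\ff_s\ff_t\otimes\fv_s$ and $\ff_s^2\otimes\RR^2$ in pair $\alpha$. These span $\Sym^2F\otimes\RR^2$.

Now fix $s$. Varying $\ff_{\alpha s}$ along $L_\alpha$ gives $\ff_sL_\alpha\otimes\fv_s$ in pair $\alpha$. For $\beta-\alpha\in\{1,2,3\}$, varying $\fg_{\alpha\beta}$ along $\ff_s$ gives $\ff_s\fg_{\alpha\beta}\otimes\fw$ in pair $\alpha$ plus $\ff_s\fg_{\alpha\beta}\otimes\fv$ in pair $\beta$. If $\fv_s$ were equal to $\fv$, the second term could be cancelled, and these variations would span $\bigoplus_\alpha\ff_sL_\alpha\otimes\RR^2$. Spanning is an open condition, so they span it for $\fv_s$ close to $\fv$.
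\end{proof}

By Lemma~\ref{lem:flags} below, the same pattern is also identifiable on a set of positive measure. With $p-2$ MCPCs per context, the pattern alone no longer decides identifiability.

\section{The largest identifiable rank}

Let $r_{\max}(p,k)$ be the largest rank of an identifiable decomposition with $p$ variables and $k$ contexts.

\begin{theorem}\label{thm:max}
Let $p\ge4$. If $k\ge4$ is even, then $r_{\max}(p,k)=kp/2-1$. If $k\ge5$ is odd, then $(k-1)p/2-1\le r_{\max}(p,k)\le(k+1)p/2-1$.
\end{theorem}

\subsection{The construction}

Let $k=2m$ with $m\ge2$, and let $d=p-2$. Pair context $i$ with $\bar i=i\pm m\in[k]$, so that $\bar i\notin\{i-1,i,i+1\}$. Fix $\fu_1,\dots,\fu_k\in\RR^p$, any $p$ or fewer of which are independent. In this section
\[
V_i=\fu_i^\perp,\qquad V_S=\bigcap_{i\in S}V_i,\qquad W_i=V_i\cap V_{\bar i}.
\]
The decomposition has two kinds of summands.
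\begin{itemize}
\item For $\alpha\in[m]$, there are $d$ \emph{pair summands}, with MCPCs $\ff_{\alpha1},\dots,\ff_{\alpha d}\in W_\alpha$ and support $\{\alpha,\bar\alpha\}$.
\item For $i\in[k-1]$, there is one \emph{path summand}, with MCPC $\fc_i\in V_i\cap V_{i+1}$ and support $\{i,i+1\}$.
\end{itemize}
The rank is $r=md+k-1=kp/2-1$. The parameters are the positive loadings and the MCPCs, each ranging over its fixed subspace. Set $\fc_0=\fc_k=0$ and $P_i=\Span\{\fc_{i-1},\fc_i\}$.

\begin{lemma}\label{lem:position}
For generic parameters:
\begin{enumerate}
\item for $i\in[k-1]$, we have $\fc_i\in V_h$ only if $h\in\{i,i+1\}$;
\item any four or fewer of $\fc_1,\dots,\fc_{k-1}$ are independent;
\item $P_i\cap W_h=0$ whenever $i\notin\{h,\bar h\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any four of the $\fu_i$ are independent, which gives (1).

For (2) we use Rado's theorem~\cite{schrijver}: independent vectors can be chosen from a list of subspaces, one from each, if any $t$ of the subspaces span at least $t$ dimensions, for all $t$. Each space $V_i\cap V_{i+1}$ has dimension $p-2\ge2$, and any two span at least three dimensions. Among any four there are two with disjoint index sets, and these span $\RR^p$.

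For (3), identify $\RR^p/W_h$ with $\RR^2$ using $\fu_h$ and $\fu_{\bar h}$. The image of $V_i\cap V_{i\pm1}$ is a coordinate axis if $i\pm1\in\{h,\bar h\}$, and is $\RR^2$ otherwise. The two signs do not give the same axis. So the non-zero vectors among $\fc_{i-1},\fc_i$ have independent images.
\end{proof}

\subsection{Recovering the path}

\begin{lemma}\label{lem:path}
For generic parameters, every decomposition of $T$ of rank at most $r$ includes all the path summands.
\end{lemma}

\begin{proof}
For $1\le|S|\le p-1$, let $X_S$ be the set of summands $\fa^2\otimes\fb$ with support $S$ and $\fa\in V_S$. It is a manifold of dimension $(p-|S|-1)+|S|=p-1$, whatever $S$ is. Its tangent vectors are
\[
\fa\fv\otimes\fb+\fa^2\otimes\fw,\qquad\fv\in V_S,\quad\fw\in\RR^S.
\]
By Lemma~\ref{lem:basic}(1), each summand of any decomposition of $T$ lies in some $X_S$. Let $\Tcal$ be the sum of the tangent spaces at the $r$ true summands.

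We first describe $\Tcal$. Let $y_i$ be the linear map that multiplies the $i$th slice of a tensor by $\fu_{\bar i}$. It vanishes on the pair summands and on their tangent spaces. Write $\dot T\in\Tcal$ as a sum of tangent vectors, and let $(\fv_i,\fw_i)$ describe the one at the $i$th path summand. Set $\fv_0=\fv_k=0$. By Lemma~\ref{lem:position}(1), there are non-zero scalars $\beta_i,\gamma_i$ with
\[
y_i(\dot T)\equiv\beta_i\fv_{i-1}+\gamma_i\fv_i\pmod{P_i}.
\]
If $\fv_{h-1}\in\RR\fc_{h-1}$ and $y_h(\dot T)=0$ for some $h<k$, then $\fv_h\in P_h\cap V_{h+1}=\RR\fc_h$. The same reasoning applies from the other end of the path. Suppose $y_h(\dot T)=0$ for all $h\ne i$. Working inwards from both ends gives $\fv_h\in\RR\fc_h$ for all $h$. In particular,
\begin{equation}\label{eq:single}
\text{if $\dot T\in\Tcal$ is zero outside slice $i$, then } y_i(\dot T)\in P_i.
\end{equation}

If $\dot T=0$, the same argument shows that the path tangent vectors have the form $\fc_h^2\otimes\fw$. Applying each $y_i$ and using the independence of $\fc_{i-1}$ and $\fc_i$ shows that they vanish. The pair tangent vectors then vanish too, since the MCPCs of a pair are independent and their loading vectors are non-parallel. Hence $\dim\Tcal=r(p-1)$.

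Suppose the lemma fails, and take a rival from Lemma~\ref{lem:rival}, with $J$ indexing the path summands. The map from the parameters to $T$ has derivative of rank $r(p-1)$. It factors through $\prod_lX_{S_l'}$, which has dimension $r'(p-1)$. So $r'=r$, the map to this product is a submersion, and $\Tcal$ is the direct sum of the tangent spaces at the rival summands. Since $V_S\not\subseteq V_h$ for $h\notin S$, at a generic point we have $\fa_l'\in V_h$ only if $h\in S_l'$.

Take a rival summand with MCPC $\fa'$ and support $S'$. Call $i\in S'$ \emph{unpaired} if $\bar i\notin S'$. If there is no unpaired index, all the $y_i$ vanish on this summand. Suppose that $i$ is unpaired, so that $\langle\fa',\fu_{\bar i}\rangle\ne0$. Let $\fe_i\in\RR^k$ be the $i$th standard basis vector. Applying~\eqref{eq:single} to $(\fa')^2\otimes\fe_i$ gives $\fa'\in P_i$.

If $S'=\{i\}$, applying~\eqref{eq:single} to $\fa'\fv\otimes\fe_i$ for all $\fv\in V_i$ gives $V_i\subseteq P_i$. This is impossible, as $\dim V_i\ge3$. By Lemma~\ref{lem:position}(3), $S'$ contains no pair $\{h,\bar h\}$. So $S'$ has a second unpaired index $h$, and $\fa'\in P_i\cap P_h$. We may assume $i<h$. Lemma~\ref{lem:position}(2) gives $h=i+1$ and $\fa'\in\RR\fc_i$, and then $S'=\{i,i+1\}$.

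Now compare the vectors $y_i(T)$ in the two decompositions. By Lemma~\ref{lem:position}(1) and (2), the rival summands with direction $\fc_i$ add up to the $i$th path summand. There is only one of them, since two would share the tangent vector $\fc_i^2\otimes\fe_i$. So the rival includes every path summand, a contradiction.
\end{proof}

\subsection{Recovering the pairs}

Theorem~\ref{thm:seven} shows that genericity cannot be enough to recover the pair summands. We also need to choose their loadings. Call the bases $\ff_{\alpha1},\dots,\ff_{\alpha d}$ of the spaces $W_\alpha$ \emph{transverse} if the following holds: whenever subspaces spanned by subsets of distinct bases have a non-zero common vector, their codimensions in $\RR^p$ sum to at most $p-1$.

\begin{lemma}\label{lem:flags}
Fix transverse bases. Let $\ff_{\alpha s}$ have positive loadings $\lambda_{\alpha s}$ in context $\alpha$ and $\mu_{\alpha s}$ in context $\bar\alpha$. There is $\epsilon>0$ such that the decomposition formed by the pair summands alone is identifiable whenever
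\[
\lambda_{\alpha,s+1}<\epsilon\lambda_{\alpha s}\quad\text{and}\quad\mu_{\alpha s}<\epsilon\mu_{\alpha,s+1}\qquad\text{for all $\alpha$ and all } s<d.
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such loadings with $\epsilon\to0$, each with a different decomposition of rank $r'\le md$. We pass to subsequences freely. We may assume that $r'$ is constant and that the unit vectors $\fa_l'$ converge to limits $\fa_l^*$.

Fix $\alpha$. By Lemma~\ref{lem:basic}(1) we can write
\[
\sqrt{b'_{\alpha l}}\;\fa_l'=\sum_{s=1}^do_{sl}\sqrt{\lambda_{\alpha s}}\;\ff_{\alpha s}.
\]
The two expressions for slice $\alpha$ agree, so the $d\times r'$ matrix $(o_{sl})$ has orthonormal rows. We may assume that it converges. The limit has a non-zero $d\times d$ minor, so there is an injection $\phi_\alpha:[d]\to[r']$ such that each $o_{s,\phi_\alpha(s)}$ has a non-zero limit. For $t>s$, the ratio of the $t$th to the $s$th coordinate of $\fa'_{\phi_\alpha(s)}$ then tends to zero. Treating context $\bar\alpha$ in the same way gives a second injection $\psi_\alpha$, and
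\[
\fa^*_{\phi_\alpha(s)}\in\Span\{\ff_{\alpha1},\dots,\ff_{\alpha s}\},\qquad
\fa^*_{\psi_\alpha(t)}\in\Span\{\ff_{\alpha t},\dots,\ff_{\alpha d}\}.
\]

Let pair $\alpha$ assign weight $d+1-s$ to the index $\phi_\alpha(s)$ and weight $t$ to the index $\psi_\alpha(t)$. The total weight over all pairs is $md(d+1)$. Suppose that an index $l$ receives weight $w>0$ from pair $\alpha$. If $l$ is in the image of just one injection, the display puts $\fa_l^*$ in a subspace of codimension $w+1$. If $l=\phi_\alpha(s)=\psi_\alpha(t)$, then $t\le s$ and $\fa_l^*\in\Span\{\ff_{\alpha t},\dots,\ff_{\alpha s}\}$, which has codimension $w$. By transversality, each index receives total weight at most $p-1=d+1$.

Since $r'\le md$, equality holds throughout. So $r'=md$, and $\phi_\alpha$ and $\psi_\alpha$ have the same image. The resulting permutation $s\mapsto t$ satisfies $t\le s$, so it is the identity. Hence $\fa^*_{\phi_\alpha(s)}\in\RR\ff_{\alpha s}$, and this accounts for all $md$ indices.

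By transversality $\ff_{\alpha s}\notin W_\beta$ for $\beta\in[m]\setminus\{\alpha\}$. Late in the sequence, Lemma~\ref{lem:basic}(1) therefore shows that summand $\phi_\alpha(s)$ is supported within $\{\alpha,\bar\alpha\}$. Each pair of contexts is then decomposed by its own $d$ summands. These are the true ones by Lemma~\ref{lem:basic}(3), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $k$ be even. Draw the $\fu_i$ as independent standard Gaussian vectors. Then draw the $\ff_{\alpha s}$ and $\fc_i$ independently from the standard Gaussians on their subspaces. The bases for distinct $\alpha$ are independent and their laws are rotation invariant, so they are almost surely transverse. By Fubini's theorem, almost surely the conclusion of Lemma~\ref{lem:path} holds for almost all loadings. Choose such loadings in the open set given by Lemma~\ref{lem:flags}.

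Any decomposition of rank at most $r$ includes the $k-1$ path summands. Its other summands, at most $md$ in number, decompose the sum of the pair summands. By Lemma~\ref{lem:flags} they are the pair summands. So $r_{\max}(p,k)\ge kp/2-1$.

Conversely, suppose that an identifiable decomposition has rank at least $kp/2$. By Lemma~\ref{lem:basic}(2), each partition of the contexts into pairs gives a decomposition of rank at most $kp/2$, with every support inside a pair. This must be the given decomposition. As $k\ge4$, there are two partitions with no pair in common, so every MCPC is private. Admissibility then bounds the rank by $k<kp/2$, a contradiction.

Appending a context with zero covariance preserves identifiability. So $r_{\max}(p,k)$ is non-decreasing in $k$, which gives the bounds for odd $k$.
\end{proof}

\section{Comparison to prior work}

\subsection{Tensor decomposition}

Generic identifiability of MCPCA for $r\le p$ is proved in~\cite{mcpca}. Domanov and De Lathauwer give several bounds for generic partially symmetric decompositions, including $r\le\min\{k,\binom p2\}$ when $4\le p<r$~\cite[Proposition 1.11]{ddl}. These results, like Kruskal's~\cite{kruskal}, prove uniqueness among decompositions with loadings of either sign. They are therefore confined to $r\le\binom{p+1}2$.

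Comparing the tangent spaces of two decompositions is a standard route to generic identifiability, see~\cite{co}. In that setting both decompositions have the same number of parameters. Here a rival may have many more non-zero loadings than the truth, and Lemmas~\ref{lem:rigid} and~\ref{lem:cost} are needed to exclude this.

H.~Wang and Yuan~\cite{wy} use positivity and supports to give sufficient conditions for uniqueness of non-negative tensor decompositions. In MCPCA the vectors $\fa_j$ have no sign constraint, and column spans play the role of supports.

\subsection{Dictionary learning and source separation}

Sparse coefficients are known to identify overcomplete dictionaries. The theorems of~\cite{aeb,hs} need sparsity at most about $p/2$, and several samples for every possible support. Cohen and Gillis~\cite{cg} allow denser coefficients when $r\le p$. They build non-identifiable examples from intersections of subspaces, as we do in Theorem~\ref{thm:seven}. Dictionary learning is applied to covariance matrices in~\cite{balkan}. Source separation by local dominance, surveyed in~\cite{fu}, uses non-negative variances together with a context in which each source appears alone, so it needs $r\le k$.

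In Theorem~\ref{thm:pattern}, an MCPC may occur in just two contexts whose column spans meet in dimension at least $p-6$. It cannot in general be found by intersecting those spans.

\subsection{Generating sets for flags}

Glaudo, Kravitz and Lowen~\cite{flags} determine how many vectors are needed to generate $k$ complete flags in $\RR^p$. For even $k$ the worst case is $kp/2$, with an upper bound by pairing and a lower bound by transversality. Our upper bound is the same pairing argument, and the weight count in Lemma~\ref{lem:flags} is related to their lower bound. Their theorem concerns the size of a generating set, while ours concerns uniqueness. For odd $k$ their answer exceeds $kp/2$ by about $p/6$, so the formula for $r_{\max}(p,k)$ may also take a different form in that case.

\end{document}
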